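# Gradient Methods for Nested Substitutes and Complements with Stochastic Long-Term Constraints: Tight Polylogarithmic Ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online maximization over $[0,1]^n$ under a stochastic long-term budget, for rewards in which some resources are substitutes and others are complements. The rewards are nonnegative, monotone and concave in each coordinate. A known tree determines which pairs are complements. It has $d$ layers of complement nodes, each node having at most $k$ children, and $d=0$ gives the monotone DR-submodular functions. Using one stochastic gradient at the played point, we obtain approximation ratio $\Omega_d((\log k\log n)^{-d})$ with regret $\mathcal O(\sqrt T)$ and constraint violation $\tilde{\mathcal O}(\sqrt T)$. For every fixed $d\ge1$ and all $2\le k\le n$, this ratio is optimal up to a constant factor among algorithms with polynomially many queries and with regret and violation $\mathrm{poly}(n)\,T^{1-\Omega(1)}$. If the budget must instead hold in every round, such algorithms have ratio $n^{-\Omega(1)}$ already for $d=1$ and $k=2$.

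## 1 Introduction

In *online optimization*, a learner repeatedly chooses an action before seeing its reward. Gradient ascent has $\mathcal O(\sqrt T)$ regret for concave rewards [19]. It has the same regret against a constant fraction of the optimum for monotone *DR-submodular* rewards [8, 18]. In this class all resources are substitutes: buying more of one never raises the marginal value of another.

Many rewards also contain complements. An advertiser needs a customer both to learn of a product and to receive an offer. Two websites serving the same stage are substitutes, while websites serving different stages are complements. Likewise, parallel components of a system are substitutes and components in series are complements. Even the reward $x_1x_2$ is not DR-submodular.

Budgets in such problems usually apply to the whole horizon. Nie, Aggarwal and Quinn [10] showed that one gradient per round suffices for monotone DR-submodular rewards under a stochastic *long-term constraint*. They observe that a long-term budget permits occasional expensive actions. They also propose extending their results to the upper-linearizable functions of [11], which are tractable even under per-round constraints.

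We ask whether occasional expensive actions can make a larger class of rewards tractable. We show that they can, and we determine the order of the best ratio for each class in a hierarchy that starts at DR-submodularity.

**Our Contributions:** Throughout, the action set is the cube, the rewards are nonnegative, monotone and coordinatewise concave, and the tree is known.

1. We give a semi-bandit algorithm with ratio $\Omega_d((\log k\log n)^{-d})$ against the best fixed feasible action, with $\mathcal O(\sqrt T)$ regret and $\tilde{\mathcal O}(\sqrt T)$ violation (Theorem 1). If no action costs more than $\rho$ times the per-round budget, it can also compete with the best feasible *distribution* over actions, with $\log\rho$ in place of $\log n$.
2. For fixed $d$, we prove that the order $(\log k\log n)^{-d}$ is optimal. This holds even for one fixed reward, known costs, and polynomially many exact queries anywhere in the cube (Theorem 2(a)). When $k$ is unrestricted, each layer of complements thus costs a factor $\Theta(\log^2n)$.
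3. In the same query model, algorithms that respect the budget in every round have a polynomially small ratio, already for $d=1$ and $k=2$ (Theorem 2(b)).

**Regarding the approximation ratios:** The comparison between items 1 and 3 uses the same benchmark, the best fixed action that meets the budget. The learner gains only the freedom to spend unevenly. Our constants are not optimized, and for $d=0$ the ratios of [10] are better.

Table 1: Rates show only the dependence on $T$. The last two rows are impossibility results.

| Reference | Rewards | Budget | Queries per round | Approx. | Regret | Con. viol. |
|---|---|---|---|---|---|---|
| [10] | $d=0$ | long-term | 1 (semi) | $1/2$ | $\sqrt T$ | $T^{3/4}$ |
| [10] | $d=0$ | long-term | 1 | $1-1/e$ | $\sqrt T$ | $T^{3/4}$ |
| Theorem 1 | depth $d$ | long-term | 1 (semi) | $\Omega_d((\log k\log n)^{-d})$ | $\sqrt T$ | $\sqrt{T\log T}$ |
| Theorem 2(a) | depth $d$ | long-term | polynomial | $\mathcal O_d((\log k\log n)^{-d})$ | $T^{1-\Omega(1)}$ | $T^{1-\Omega(1)}$ |
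| Theorem 2(b) | $d=1,\ k=2$ | every round | polynomial | $\mathcal O(n^{-1/38})$ | $T^{1-\Omega(1)}$ | none |

## 2 Related Works

**Online DR-submodular Maximization with Long-Term Constraints** Raut et al. [14] and Sadeghi et al. [15] treat stochastic constraints by Frank–Wolfe methods. Nie et al. [10] reduce the number of gradients per round to one. We use their feedback and cost model. They allow a general convex action set, whereas we use the cube.

**Upper-linearizable Functions** Pedramfar and Aggarwal [11] reduce approximate regret to linear regret through an inequality that is affine in the comparator. Later work extends this approach to broader monotone classes [12] and improves it for non-monotone DR-submodular rewards [1]. Lemma 2 has the same form, but its random action is feasible only on average. Theorem 2(b) shows that this relaxation is necessary.

**Maximization with Complements** Offline guarantees under hard constraints degrade with the supermodular degree [6, 7] or with curvature [3]. In our class the supermodular degree can be linear in $n$. At the two extremes, the right way to randomize is classical. Independent choices lose a constant factor for monotone submodular functions [2], and perfectly correlated choices are optimal for supermodular functions [9].

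For two complementary groups of substitutes, reversing one group gives a non-monotone submodular function, a device used by Sun and Yang [16]. The corresponding Lagrangian is a submodular function plus a linear function of mixed signs. This problem was studied by Bodek and Feldman [4] and Qi [13], whose coefficient on the submodular part vanishes as the coefficient on the linear part approaches one. Three mutually complementary groups admit no such reversal.

**Oracle Lower Bounds** Hiding a planted solution behind a function that looks symmetric is a method of Feige et al. [5] and Vondrák [17]. Our construction follows this method. It combines logarithmically many scales in polynomial dimension and can be composed with itself.

## 3 Preliminaries

### 3.1 Notations

Vector inequalities are coordinatewise. We write $x\wedge y$ and $x\circ y$ for the coordinatewise minimum and product, $e_i$ for a unit vector, and $\Pi_P$ for Euclidean projection onto $P$. Let $\mathcal K=[0,1]^n$ with $n\ge2$, and let $H_k=\sum_{s=1}^k1/s$.

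### 3.2 Function Properties

Distinct coordinates $i,j$ are **substitutes** for $f$ if
$$f(x+se_i+te_j)-f(x+se_i)\le f(x+te_j)-f(x)$$
whenever $s,t\ge0$ and the points lie in the domain. They are **complements** if the reverse inequality always holds. For smooth $f$, these conditions are $\partial_i\partial_jf\le0$ and $\partial_i\partial_jf\ge0$.

### 3.3 Nested Functions

A *nesting tree of depth $d$* has leaf set $[n]$ and $2d+1$ layers of internal nodes. The layers are labeled $S,C,S,\dots,C,S$, starting at the root. Nodes with one child are allowed. The tree has *arity $k$* if every $C$-node has at most $k$ children. We write $I_v$ for the set of leaves below a node $v$.

A function is **$\mathcal T$-nested** if it is monotone and concave in each coordinate, and if any two coordinates are substitutes or complements according as their lowest common ancestor in $\mathcal T$ is an $S$-node or a $C$-node.

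Depth zero gives the monotone DR-submodular functions. A product of nonnegative monotone DR-submodular functions of disjoint blocks has depth one. The reliability polynomial of a series–parallel system is nested, with parallel connections as $S$-nodes and series connections as $C$-nodes. Nonnegative combinations of $\mathcal T$-nested functions are again $\mathcal T$-nested. The definition prescribes only signs, so a nested function need not decompose along the tree.

**Lemma 1.** *Let $g$ be nested on the nonnegative orthant, and let $x\ge0$. Let $z_1,\dots,z_q\ge0$ be supported below distinct children of a node $v$, and put $z=\sum_jz_j$. If $v$ is an $S$-node, then*
$$g(x+z)-g(x)\le\sum_j[g(x+z_j)-g(x)],\qquad \sum_j[g(z)-g(z-z_j)]\le g(z)-g(0).\tag{1}$$
*If $v$ is a $C$-node, then*
$$g(x+z)-g(x)\ge\sum_j[g(x+z_j)-g(x)],\qquad g(x+z)-g(x+z_1)\ge g(x+z-z_1)-g(x).\tag{2}$$

*Proof.* Change one coordinate at a time. This shows that the gain from adding a nonnegative vector below some children falls (at an $S$-node) or rises (at a $C$-node) when coordinates below the other children increase. That is the last inequality. The other three follow by adding $z_1,\dots,z_q$ in order and telescoping. $\square$

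## 4 Problem Statement

In round $t\in[T]$, the learner plays $x_t\in\mathcal K$ and earns $f_t(x_t)$. It observes a gradient estimate $\tilde\nabla f_t(x_t)$ and a cost vector $p_t$. Costs are scaled so that the total budget is $T$.

**Assumption 1.** The functions $f_t:\mathcal K\to\mathbb R_+$ are fixed in advance, continuously differentiable and $\mathcal T$-nested. The tree $\mathcal T$ is known and has depth $d$ and arity $k$.

**Assumption 2.** The vectors $p_t\ge0$ are i.i.d. with unknown mean $p$, and $\|p_t\|_1\le\rho$ for a known $\rho\ge2$.

**Assumption 3.** Conditionally on the cost sequence, the past, and the learner's current random choices, $\tilde\nabla f_t(x_t)$ has mean $\nabla f_t(x_t)$ and second moment at most $G^2$.

Taking $f_t\equiv f$ covers i.i.d. rewards, independent of the costs, for which only the mean $f$ is nested. Let $\mathcal K^*=\{x\in\mathcal K:\langle p,x\rangle\le1\}$.

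**Definition 1.** The *$\alpha$-regrets* against fixed actions and against distributions are
$$R_T=\alpha\max_{u\in\mathcal K^*}\sum_tf_t(u)-\sum_tf_t(x_t),\qquad R_T^+=\alpha\sup_\nu\sum_t\mathbb E_{u\sim\nu}f_t(u)-\sum_tf_t(x_t),$$
where $\nu$ ranges over distributions on $\mathcal K$ with mean in $\mathcal K^*$.

**Definition 2.** The *total constraint violation* is $C_T=\sum_t\langle p,x_t\rangle-T$.

## 5 An Efficient Gradient Algorithm under Semi-bandit Feedback

The algorithm maintains an approximately feasible point and multiplies its coordinates by random integers. The multipliers are independent across substitutes and share a heavy-tailed scale across complements.

Fix an integer $L\ge1$. For each node $v$ we define random vectors of positive integers indexed by $I_v$: a *reward multiplier* $N_v$, and a *query multiplier* $Q_v^i$ for each $i\in I_v$. Suppose $v$ has children $1,\dots,q$. For $a\in\mathbb Z_+^q$, let $Z(a)$ be the vector whose block $I_j$ is a sum of $a_j$ independent copies of $N_j$. In the definitions below, $j$ is the child containing $i$, the vector $Q_j^i$ is padded with zeros, and all draws are independent.

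- **Leaf.** Set $N_v=Q_v^i=1$.
- **$S$-node.** Draw each entry of $a$ from the geometric law that gives probability $2^{-s}$ to $s\ge1$. Set $N_v=Z(a)$ and $Q_v^i=Z(a)+Q_j^i$.
- **$C$-node, reward multiplier.** Let $\tau=2^{\ell+2}$ with probability $2^{-\ell}/3$ for $\ell=0,\dots,L-1$, and let $\tau=1$ otherwise. Set $N_v=Z(\tau\mathbf 1)$.
- **$C$-node, query multiplier.** Draw uniform integers $t_\ell\in[2^\ell,2^{\ell+1})$ for $0\le\ell\le L$. Draw a uniform ordering of the children and a uniform $\ell\in\{0,\dots,L-1\}$. Let $a$ equal $t_{\ell+1}$ on the children preceding $j$, and $t_\ell$ on the rest. Set $Q_v^i=Z(a)+Q_j^i$.

Write $N$ and $Q^i$ for the multipliers at the root, and put
$$A=2^{d+1}(3H_k)^d,\qquad c=2^{d+1}(2L)^d.$$

The algorithm has two modes. Mode I competes with distributions and uses $\Delta=\rho$. Mode II competes with fixed actions and uses $\Delta=n$. Given $\varepsilon\in(0,1)$, set
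$$L=\lceil\log_2\Delta\rceil,\qquad \eta=\frac1{G\sqrt{2^{L+1}nT}},\qquad\gamma_t=n\rho\sqrt{\frac{\ln(4nT/\varepsilon)}{2t}}.$$

---

**Algorithm 1** Gradient Ascent with Random Multipliers

Initialize $P_1=\mathcal K$ and $y_1=0$. For $t=1,\dots,T$:

1. In Mode I set $\bar x_t=\mathbf 1$. In Mode II set $\bar x_{t,i}=\max_{x\in P_t}x_i$ for each $i$.
2. Set $w_t=y_t+2^{-L}\bar x_t$ and $\hat v_t=0$.
3. Do exactly one of the following.
   - With probability $1/(4c)$, draw $N$ and play $x_t=(N\circ w_t)\wedge\bar x_t$.
   - With probability $2^{-L-1}$, draw $i\in[n]$ uniformly, draw $z=Q^i\circ w_t$, and play $x_t=z\wedge\bar x_t$. If $z_i<\bar x_{t,i}$, set $\hat v_t=2^{L+1}n\,[\tilde\nabla f_t(x_t)]_i\,e_i$.
   - Otherwise play $x_t=0$.
4. Set $\hat p_t=\frac1t\sum_{s\le t}p_s$ and $P_{t+1}=\{x\in\mathcal K:\langle\hat p_t,x\rangle\le1+\gamma_t\}$.
5. Set $y_{t+1}=\Pi_{P_{t+1}}(y_t+\eta\hat v_t)$.

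---

**Remark 1.** The laws of the multipliers depend only on the tree and on $L$. For fixed $d$, they can be sampled in expected time polynomial in $n$ and $\Delta$.

The analysis uses two lemmas, proved in Appendices A and B. The first is the main inequality. In it, $\partial_i$ denotes the right partial derivative.

**Lemma 2.** *We have $\mathbb EN\le c\mathbf 1$. Moreover, let $g:\mathbb R_+^n\to\mathbb R$ be Lipschitz and $\mathcal T$-nested, with $g(x)=g(x\wedge\bar x)$ for some $\bar x\ge0$. Then for all $w\ge2^{-L}\bar x$ and $u\ge0$,*
$$g(u)-g(0)\le A\,\mathbb E[g(N\circ w)-g(0)]+L^d\sum_i(u_i-w_i)\,\mathbb E\,\partial_ig(Q^i\circ w).\tag{3}$$

The difficult case is a $C$-node, where the comparator's blocks may be worth much more together than separately. We raise the learner's blocks one at a time, through $L$ scales, until the comparator adds nothing. Raising one block reduces the comparator's total marginal value by at most its marginal value in that block alone. A random order and random levels then bound the loss at each scale with a factor $H_k$ instead of $k$.

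**Lemma 3.** *Let $\mathcal E$ be the event that $\|\hat p_t-p\|_1\le\gamma_t$ for all $t\le T$. Then $\Pr(\mathcal E)\ge1-\varepsilon/2$, and on $\mathcal E$ every $P_t$ contains $\mathcal K^*$. With probability at least $1-\varepsilon$,*
$$C_T\le5n\rho\sqrt{T\ln(4nT/\varepsilon)}.\tag{4}$$

**Theorem 1.** *Let Assumptions 1–3 hold, and put*
$$\alpha=\frac1{16\,\big(24H_k\lceil\log_2\Delta\rceil\big)^d}.$$
*Algorithm 1 satisfies (4) with probability at least $1-\varepsilon$. Conditionally on any cost sequence in $\mathcal E$,*
$$\mathbb E[R_T^+]\le Gn^{3/2}\sqrt{\rho T}\quad\text{in Mode I},\qquad\mathbb E[R_T]\le Gn^2\sqrt T\quad\text{in Mode II}.$$

*Proof.* The violation bound is Lemma 3. Condition on a cost sequence in $\mathcal E$, and let $\mathbb E_t$ also condition on the rounds before $t$.

The function $g_t(x)=f_t(x\wedge\bar x_t)$ satisfies the hypotheses of Lemma 2. Indeed, truncation preserves substitutes and complements, and it preserves coordinatewise concavity because $f_t$ is monotone. Its right derivatives are
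$$\partial_ig_t(z)=\mathbb 1\{z_i<\bar x_{t,i}\}\,\partial_if_t(z\wedge\bar x_t).$$
Hence $v_t=\mathbb E_t\hat v_t$ has coordinates $\mathbb E_t\,\partial_ig_t(Q^i\circ w_t)\ge0$. Also $\mathbb E_t\|\hat v_t\|^2\le2^{L+1}n^2G^2$.

Rewards are nonnegative, so $\mathbb E_tf_t(x_t)\ge\mathbb E_tg_t(N\circ w_t)/(4c)$. Note that $\alpha=1/(4Ac)$. Using $A\ge1$, $g_t(0)\ge0$, $v_t\ge0$ and $w_t\ge y_t$ in (3) gives
$$\alpha f_t(u)-\mathbb E_tf_t(x_t)\le\alpha L^d\langle v_t,u-y_t\rangle\qquad(0\le u\le\bar x_t).\tag{5}$$

In Mode I, (5) holds on all of $\mathcal K$, so we may average it over any distribution with mean $u^*\in\mathcal K^*$. In Mode II, it holds at every $u^*\in\mathcal K^*$ because $\mathcal K^*\subseteq P_t$. In both modes $u^*\in P_{t+1}$, and therefore
$$\|y_{t+1}-u^*\|^2\le\|y_t-u^*\|^2-2\eta\langle\hat v_t,u^*-y_t\rangle+\eta^2\|\hat v_t\|^2.$$
Summing and taking expectations, as in [19],
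$$\mathbb E\sum_t\langle v_t,u^*-y_t\rangle\le\frac n{2\eta}+\eta T2^Ln^2G^2=Gn^{3/2}\sqrt{2^{L+1}T}.$$
The claim follows from $2^{L+1}\le4\Delta$ and $\alpha L^d\le1/16$. $\square$

## 6 Lower Bounds in the First Order Full-information Case

We now give the learner much more information. The tree is known, the costs are $p_t\equiv p$ for a known $p$, and $f_t\equiv f$.

For an integer $\beta\ge1$, call a randomized learner **$\beta$-efficient at ratio $\alpha$** if the following two conditions hold for every horizon $T$.

- In each round, it sees the exact value and gradient at its action and at no more than $(nT)^\beta$ other adaptively chosen points of $\mathcal K$.
- For every twice continuously differentiable nested $f$ with $f(0)=0$ and partial derivatives in $[0,1]$, both $\mathbb E[R_T]$ and $\mathbb E[C_T]$ are at most $n^\beta T^{1-1/\beta}$.

Running time is unrestricted.

Our building block is a function $\Psi(\sigma,r)$ of $\sigma,r\in\mathbb R_+^k$. Here $r_j$ is the total investment in block $j$, and $\sigma_j$ is the part of it that falls on a hidden set. A *direction of block $j$* is either $\partial_{r_j}$ or $\partial_{r_j}+\partial_{\sigma_j}$. Write $\bar r=\frac1k\sum_jr_j$.

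**Lemma 4.** *There is an absolute constant $C$ such that, for all sufficiently large integers $M$ and all $2\le k\le M$, some twice continuously differentiable $\Psi$ has the following properties.*

1. *For directions $D,D'$, we have $D\Psi\ge0$. Also $DD'\Psi\le0$ if they belong to the same block, and $DD'\Psi\ge0$ otherwise. These derivatives have absolute value at most $M^4$.*
2. *$\Psi(0,0)=0$ and $\Psi(\mathbf 1,\mathbf 1)\ge1$.*
3. *$\Psi(\sigma,r)=\Psi(0,r)$ whenever every $j$ has $\sigma_j\le M^{-10}/4$ or $r_j\ge2M^3$.*
4. *$\Psi(0,r)\le\delta\bar r$, where $\delta=C/(\ln k\ln M)$. If $\bar r\le1$, then $\Psi(0,r)\le73/M$.*

Composing $d$ layers multiplies the gaps. Put $E_d=19(3^d-1)$.

**Lemma 5.** *Fix $d\ge1$. Let $M$ be sufficiently large in terms of $d$, and let $2\le k\le M$. There are a tree of depth $d$ and arity $k$ with $n_d\le M^{E_d}$ leaves, a number $b_d\in[1,n_d]$, a random function $h$ and a deterministic function $\bar h$, both twice continuously differentiable, such that:*

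1. *The function $h$ is nested, $h(0)=0$, and its partial derivatives lie in $[0,1]$.*
2. *Some point $u$ with $\|u\|_1=b_d$ has $h(u)\ge1$.*
3. *$0\le\bar h(x)\le(2\delta)^d\|x\|_1/b_d$. If $d=1$ and $\|x\|_1\le b_1$, then $\bar h(x)\le73/M$.*
4. *For each fixed $x$, the two functions agree near $x$ with probability at least $1-(n_d-1)e^{-M}$.*

The proofs are in Appendices C and D.

**Theorem 2.** *Fix integers $d,\beta\ge1$, and let $n$ be sufficiently large.*

*(a) For each $2\le k\le n$, there are a tree of depth $d$ and arity $k$ and a vector $p\in[0,1]^n$ for which every $\beta$-efficient learner has*
$$\alpha\le\frac{C_d}{(\ln k\ln n)^d}.$$
*The constant $C_d$ depends only on $d$.*

*(b) There are a tree of depth $1$ and arity $2$ and a vector $p\in[0,1]^n$ for which every $\beta$-efficient learner that always plays in $\mathcal K^*$ has $\alpha=\mathcal O(n^{-1/38})$.*

*Proof.* Apply Lemma 5 with $M=\lfloor n^{1/E_d}\rfloor$ and arity $k'=\min\{k,M\}$. Give each of its coordinates cost $1/b_d$. Pad to $n$ coordinates with variables that have no cost and no effect. Let $f=h$, so that $\max_{\mathcal K^*}f\ge1$. Take $T=n^{\beta(\beta+1)}$. The expected regret and violation are then at most $T/n$.

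Fix the learner's random seed and run it with answers from $\bar h$. It visits at most $T(1+(nT)^\beta)$ points, and these do not depend on $h$. By property 4, $h$ and $\bar h$ agree near all of them except with probability at most
$$T\big(1+(nT)^\beta\big)\,n\,e^{-M}\le n^{-2}.$$
When they agree, the run on $h$ is identical and $h(x_t)=\bar h(x_t)$ for all $t$. In every case $h\le n$.

Averaging over $h$ and the seed, and using property 3, we obtain
$$\alpha T-\frac Tn\le\mathbb E\sum_th(x_t)\le(2\delta)^d\,\mathbb E\sum_t\langle p,x_t\rangle+\frac Tn\le2(2\delta)^dT+\frac Tn.$$
Since $\ln M\ge\ln n/(2E_d)$ and $\ln k'\ge\ln k/(2E_d)$, part (a) follows.

For (b), take $d=1$ and $k=2$. When the runs agree, each feasible action earns at most $73/M$. Thus $\alpha\le73/M+2/n$, and $E_1=38$. $\square$

These instances satisfy Assumptions 1–3 with $G=\sqrt n$ and $\rho=n$. Theorems 1 and 2(a) therefore match up to a factor depending only on $d$.

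## 7 Conclusions

For monotone nested rewards on the cube, with a known tree of fixed depth $d$, the best ratio of an efficient learner under a long-term budget has order $(\log k\log n)^{-d}$. One stochastic gradient at the played point attains this order. Enforcing the budget in every round makes the ratio polynomially small. Unknown trees, non-monotone rewards and the sharp dependence on $d$ remain open.

## A Proof of Lemma 2

Say that a node $v$ has *parameters* $(A_v,c_v,B_v)$ if $\mathbb EN_v\le c_v\mathbf 1$ and (3) holds on its subtree, for all admissible $g,\bar x,w,u$, with $A_v$ and $B_v$ in place of $A$ and $L^d$.

A leaf has parameters $(1,1,1)$, since concavity gives $g(u)\le g(w)+g'(w)(u-w)$. Suppose all children of $v$ have parameters $(A_0,c_0,B_0)$ with $A_0\ge1$. We prove that $v$ has parameters
$$(2A_0,\,2c_0,\,B_0)\ \text{ at an $S$-node},\qquad(3H_kA_0,\,2Lc_0,\,LB_0)\ \text{ at a $C$-node}.$$
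There are $d+1$ layers of the first type and $d$ of the second, so this proves the lemma.

Subtract a constant so that $g(0)=0$. Construct all the vectors $Z(a)$ from one infinite sequence of copies of each $N_j$. Then $X(a)=Z(a)\circ w$ is nondecreasing in $a$. Let $u^j$ be the restriction of $u$ to $I_j$, padded with zeros, and define
$$\Phi(a)=\mathbb Eg(X(a)),\qquad m_j(a)=\mathbb E[g(X(a)+u^j)-g(X(a))],$$
$$\lambda_j(a)=\sum_{i\in I_j}(u_i-w_i)\,\mathbb E\,\partial_ig\big((Z(a)+Q_j^i)\circ w\big).$$
The function $\Phi$ is bounded, nonnegative and nondecreasing.

For each realization of $X(a)$, the function $z\mapsto g(X(a)+z)$ on $\mathbb R_+^{I_j}$ is admissible for child $j$. Apply the induction hypothesis to it and take expectations:
$$m_j(a)\le A_0[\Phi(a+e_j)-\Phi(a)]+B_0\lambda_j(a).\tag{6}$$

**$S$-nodes.** Let $a$ have independent geometric entries. Each has mean two, so $\mathbb EN_v\le2c_0\mathbf 1$. Monotonicity and the first inequality in (1) give
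$$g(u)\le\mathbb Eg(X(a)+u)\le\mathbb E\Phi(a)+\sum_j\mathbb Em_j(a).$$
Put $\varphi_j(s)=\mathbb E[\Phi(s,a_{-j})-\Phi(0,a_{-j})]\ge0$. Since $\Pr(a_j+1=s)\le2\Pr(a_j=s)$ for every $s$,
$$\mathbb E[\Phi(a+e_j)-\Phi(a)]=\mathbb E\varphi_j(a_j+1)-\mathbb E\varphi_j(a_j)\le\mathbb E\varphi_j(a_j).$$
The second inequality in (1) gives $\sum_j\mathbb E\varphi_j(a_j)\le\mathbb E\Phi(a)$. Together with (6), this yields
$$g(u)\le(1+A_0)\,\mathbb E\Phi(a)+B_0\sum_j\mathbb E\lambda_j(a).$$
This is the required inequality, because $1+A_0\le2A_0$.

**$C$-nodes.** Let $v$ have $q\le k$ children, and define
$$J(a)=\mathbb E[g(X(a)+u)-g(X(a))].$$
Suppose $a'\ge a$ differs from $a$ only in entry $j$. Write $x=X(a)$ and $x'=X(a')$. The vector $x'-x$ is nonnegative and supported on $I_j$, while $u-u^j$ is supported below the other children. The second inequality in (2), followed by monotonicity, gives
$$g(x+u)-g(x+u^j)\le g(x'+u)-g(x'+u^j)\le g(x'+u)-g(x').$$
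Consequently,
$$J(a)\le J(a')+m_j(a).\tag{7}$$

Draw $t_0,\dots,t_L$ and the ordering as in the definition of $Q_v^i$. Note that $t_0=1$. Start at $a=\mathbf 1$. In phase $\ell=0,\dots,L-1$, raise the entries from $t_\ell$ to $t_{\ell+1}$, one at a time in the drawn order. Let $a^{\ell,j}$ be the state just before entry $j$ is raised in phase $\ell$.

All multipliers are at least one, so the final state has $X(t_L\mathbf 1)\ge2^Lw\ge\bar x$. Hence $J(t_L\mathbf 1)=0$. Summing (7) along the path gives
$$g(u)\le\Phi(\mathbf 1)+J(\mathbf 1)\le\Phi(\mathbf 1)+\sum_{\ell=0}^{L-1}\sum_j\mathbb Em_j(a^{\ell,j}).\tag{8}$$

Fix a phase $\ell$ and a number $s\in[q]$. Condition on $t_{\ell+1}$ and on the set $U$ of the last $s$ children in the order. Let $a(t)$ equal $t$ on $U$ and $t_{\ell+1}$ elsewhere. The next child to move is uniform in $U$, and $t_\ell$ is still uniform and independent of that child. By the first inequality in (2), the expectation of $\Phi(a+e_j)-\Phi(a)$ at this step is
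$$\frac{2^{-\ell}}s\sum_{t=2^\ell}^{2^{\ell+1}-1}\sum_{j\in U}[\Phi(a(t)+e_j)-\Phi(a(t))]\le\frac{2^{-\ell}}s\sum_{t=2^\ell}^{2^{\ell+1}-1}[\Phi(a(t+1))-\Phi(a(t))].$$
The last sum telescopes and is at most $\Phi(2^{\ell+2}\mathbf 1)$. Sum over $s$, and use (6) in (8):
$$g(u)\le\Phi(\mathbf 1)+A_0H_k\sum_{\ell=0}^{L-1}2^{-\ell}\Phi(2^{\ell+2}\mathbf 1)+B_0\sum_{\ell=0}^{L-1}\sum_j\mathbb E\lambda_j(a^{\ell,j}).$$

We have $1/3\le\Pr(\tau=1)\le2/3$. The first two terms are therefore at most $3A_0H_k\,\mathbb E\Phi(\tau\mathbf 1)$. The last term equals $LB_0\sum_i(u_i-w_i)\,\mathbb E\,\partial_ig(Q_v^i\circ w)$. Finally, $\mathbb E\tau\le(4L+2)/3\le2L$, so $\mathbb EN_v\le2Lc_0\mathbf 1$. $\square$

## B Proof of Lemma 3

Each cost coordinate lies in $[0,\rho]$. Hoeffding's inequality and a union bound over $nT$ pairs give $\Pr(\mathcal E)\ge1-\varepsilon/2$. On $\mathcal E$ we have $|\langle\hat p_t-p,x\rangle|\le\gamma_t$ for all $x\in\mathcal K$. Thus $\mathcal K^*\subseteq P_{t+1}$, and $\langle p,x\rangle\le1+2\gamma_t$ on $P_{t+1}$.

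Each $P_t$ is convex and down-closed, and it contains $2^{-L}\bar x_t$. In Mode I this follows from $\|\hat p_{t-1}\|_1\le\rho\le2^L$. In Mode II every $\bar x_{t,i}e_i$ lies in $P_t$, hence so does their average $\bar x_t/n$, and $n\le2^L$.

Condition on the costs. By Lemma 2,
$$\mathbb E_tx_t\le\frac{w_t}4+2^{-L-1}\bar x_t=\frac14y_t+\frac34\,2^{-L}\bar x_t\in P_t.$$
On $\mathcal E$, it follows that
$$\sum_t\langle p,\mathbb E_tx_t\rangle-T\le\rho+2\sum_{t<T}\gamma_t\le\rho+2\sqrt2\,n\rho\sqrt{T\ln(4nT/\varepsilon)}.$$
Since $\langle p,x_t\rangle\in[0,\rho]$, the Azuma–Hoeffding inequality gives
$$\sum_t\langle p,x_t-\mathbb E_tx_t\rangle\le\rho\sqrt{T\ln(2/\varepsilon)/2}$$
except with probability $\varepsilon/2$. Adding the two bounds proves (4). $\square$

## C Proof of Lemma 4

All implicit constants in this appendix are absolute. Put $\theta=M^{-10}$ and $R=M^3$. Sums over $K$ range over the powers of two in $[M,M^2]$. There are at least $\log_2M-1$ of them, and they satisfy $\sum K\le2M^2$ and $\sum1/K\le2/M$.

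**Step 1: A function with the right signs.** For $t\ge0$ and $z\in[0,1]$, define
$$q_K(t)=\frac{8K}{8K+1}\Big(1-\frac t{MK}\Big)_+^M,$$
$$U_K(z,t)=1-q_K(t)(1-z),\qquad W_K(z,t)=1-q_K(t)\Big(1+\frac z{8K}\Big).$$
We omit the index $K$ when it is clear. The function $q$ is three times continuously differentiable and vanishes for $t\ge R$. Direct calculation gives
$$-q'\ge q/K,\qquad q''\ge-q'/(2K),\qquad0\le W\le U\le1.\tag{9}$$
For $z\in[0,1]^k$ and $r\in\mathbb R_+^k$, set
$$\Gamma(z,r)=\sum_K\Big[\prod_jU_K(z_j,r_j)+8K\prod_jW_K(z_j,r_j)\Big].$$

Fix a smooth, concave, nondecreasing function $s$ with $s(t)=2t$ on $[0,1/4]$ and $s(t)=1$ for $t\ge1$. Thus $0\le s'\le2$. Applying $s$ coordinatewise, let $F(\sigma,r)=\Gamma(s(\sigma),r)$.

Take $D=\partial_{r_j}+\epsilon\partial_{\sigma_j}$ and $D'=\partial_{r_j}+\epsilon'\partial_{\sigma_j}$ with $\epsilon,\epsilon'\in\{0,1\}$. By (9), the factors of $F$ in block $j$ satisfy
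$$DU=-q'(1-s)+\epsilon qs'\ge0,\qquad DW=-q'\Big(1+\frac s{8K}\Big)-\frac{\epsilon qs'}{8K}\ge0.$$
Hence the first derivatives of $F$, and its second derivatives across blocks, are nonnegative. Within block $j$,
$$DD'U\le\epsilon\epsilon'qs'',\qquad DD'W\le-q''+\frac{4|q'|}{8K}-\frac{\epsilon\epsilon'qs''}{8K}\le-\frac{\epsilon\epsilon'qs''}{8K}.$$
Therefore
$$DD'F\le\sum_K\epsilon\epsilon'qs''\Big(\prod_{i\ne j}U-\prod_{i\ne j}W\Big)\le0.$$

**Step 2: Hiding small values of $\sigma$.** Let $Y(z,r)=\Gamma(z,r)-\Gamma(0,r)$. We have
$$\partial_{z_j}Y=\sum_Kq_K(r_j)\Big(\prod_{i\ne j}U-\prod_{i\ne j}W\Big).$$
This vanishes when $z=0$, and also when $r_j\ge R$.

Partial derivatives of $U$ and $W$ of order at most three are bounded by $2$. Those of $\Gamma$ are therefore bounded by $8\sum_K(8K+1)\le144M^2$. Consider a derivative of $Y$ of order at most two that includes at most one $z$-derivative. It vanishes at $z=0$. By the mean value theorem, its absolute value for $z\in[0,\theta]^k$ is at most
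$$\kappa:=144M^3\theta=144M^{-7}.$$

Put $\chi(t)=\theta s(t/\theta)$. This function is concave, with $0\le\chi\le\min\{s,\theta\}$ and $0\le\chi'\le2$. It equals $s$ on $[0,\theta/4]$ and is constant on $[\theta,\infty)$.

Choose a smooth $\zeta:\mathbb R_+\to[0,1]$ that equals one on $[0,R]$, vanishes on $[2R,\infty)$, and has $|\zeta'|,|\zeta''|\le1$. Define
$$F_1(\sigma,r)=F(\sigma,r)-Y(\chi(\sigma),r)+\kappa\sum_j\zeta(r_j)\big(\chi(\sigma_j)-s(\sigma_j)\big).$$
In the region $r_j\ge2R$, the function $F_1$ does not depend on $(\sigma_j,r_j)$. If every $j$ has $\sigma_j\le\theta/4$ or $r_j\ge2R$, then $F_1(\sigma,r)=\Gamma(0,r)$.

We claim that $F_1$ violates each sign condition by at most $\mathcal O(\kappa)$. When $F_1-F$ is differentiated once or twice, every term is $\mathcal O(\kappa)$ except for the following two kinds. Here we use $\partial_{z_j}^2Y=0$.

*Within a block*, the remaining term is
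$$\epsilon\epsilon'\chi''(\sigma_j)\,[\kappa\zeta(r_j)-\partial_{z_j}Y].$$
The bracket is nonnegative and $\chi''\le0$, so this term has the required sign.

*Across blocks $j\ne l$*, the remaining term is $-\chi'(\sigma_j)\chi'(\sigma_l)\,\partial_{z_j}\partial_{z_l}\Gamma$. It occurs only if both directions involve $\sigma$ and $\sigma_j,\sigma_l<\theta$. Since $W\le U$ and $\chi\le s$, its absolute value is at most
$$\sum_K4q_K(r_j)q_K(r_l)\Big(1+\frac1{8K}\Big)\prod_{i\ne j,l}U_K(s(\sigma_i),r_i).\tag{10}$$
In both blocks we then have $s'=2$ and $s\le1/2$, so (9) gives $DU\ge2q\,(1+1/(4K))$. The cross derivative of $F$ is thus at least (10), and it absorbs this term. The claim follows.

**Step 3: Restoring the signs exactly.** Let $\phi(t)=1-e^{-t/R}$, and set
$$V(r)=\sum_j\phi(r_j)+\sum_{j<l}\phi(r_j)\phi(r_l),\qquad\Psi=\frac{F_1+V-\Gamma(0,0)}{\ln M}.$$
The derivatives of $V$ have the required signs everywhere. Their absolute values are at least $e^{-4}M^{-6}$ whenever the differentiated blocks have $r_j\le2R$. For large $M$ this exceeds the $\mathcal O(M^{-7})$ errors of Step 2. Elsewhere the corresponding derivatives of $F_1$ vanish.

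All first and second derivatives of $\Psi$ are $\mathcal O(M^2+\kappa/\theta)=\mathcal O(M^3)$. This proves properties 1 and 3.

Clearly $\Psi(0,0)=0$. At $\sigma=\mathbf 1$, every factor $U$ of $F$ equals one. Also $\Gamma(0,0)=\sum_K(8K+1)^{1-k}\le1/M$. Hence, for large $M$,
$$\Psi(\mathbf 1,\mathbf 1)\ln M\ge\log_2M-1-(k+1)\kappa-1/M\ge\ln M.$$
This proves property 2.

**Step 4: The visible value.** The function $c_K=1-q_K$ is concave and nondecreasing, with $c_K'\le1/K$ and $c_K(t)\le(1+t)/K$. The AM–GM inequality and concavity give
$$\Gamma(0,r)\le\sum_K(8K+1)\,c_K(\bar r)^k.$$
Also $V(r)\le k^2\bar r/R\le\bar r/M$.

If $\bar r\le1$, then
$$c_K(\bar r)^k-c_K(0)^k\le k(2/K)^{k-1}\,\bar r/K\le4\bar r/K^2.$$
It follows that $\Psi(0,r)\ln M\le73\bar r/M$, which gives both bounds of property 4 in this case.

If $\bar r>1$, put $x_K=2\bar r/K$ and $x_*=(\ln k)/2$. Then $c_K(\bar r)\le\min\{1,x_K\}$. When $x_K<x_*$, the inequality $1-t\ge e^{-2t}$ on $[0,1/2]$ gives
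$$q_K(\bar r)\ge\tfrac12e^{-x_K}\ge\frac1{2\sqrt k},\qquad\text{so}\qquad c_K(\bar r)^k\le x_K^2\,e^{-(k-2)/(2\sqrt k)}.$$
Consecutive values of $x_K$ differ by a factor of two. Splitting the sum at $x_*$,
$$\Gamma(0,r)\le18\bar r\sum_K\frac{c_K(\bar r)^k}{x_K}\le18\bar r\Big(\frac2{x_*}+2x_*e^{-(k-2)/(2\sqrt k)}\Big)=\mathcal O\Big(\frac{\bar r}{\ln k}\Big).$$
This completes the proof of property 4. $\square$

## D Proof of Lemma 5

We construct functions $h_i$ and $\bar h_i$ by induction on $i\le d$, and add an $S$-root with one child at the end. At level zero there is one coordinate, with $h_0(x)=\bar h_0(x)=x$ and $n_0=b_0=1$. Take $M$ large enough that $2\delta\le1$ and $M^{-17}\le\delta(2\delta)^{d-1}$ for all $2\le k\le M$.

**Construction.** Put $m=M^{14}$ and $\ell=M^{22}n_{i-1}^2$. The level-$i$ tree is a $C$-node with $k$ children, called blocks. Each block is an $S$-node whose children are $m\ell$ copies of the previous tree. Divide the copies in each block into $\ell$ groups of size $m$. Independently of each other and of $h_{i-1}$, choose one uniformly random *hidden* copy in each group.

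Set $n_i=km\ell\,n_{i-1}$ and $b_i=k\ell\,b_{i-1}$. Since $n_i\le M^{37}n_{i-1}^3$, we have $n_i\le M^{E_i}$.

Write $x^a$ for the coordinates in copy $a$. Using the same realization of $h_{i-1}$ in all copies, define
$$r_j=\frac1\ell\sum_{a\text{ in block }j}h_{i-1}(x^a),\qquad\sigma_j=\frac1\ell\sum_{\text{hidden }a\text{ in block }j}h_{i-1}(x^a).$$
Let $\tilde r$ and $\tilde\sigma$ be the same expressions with $\bar h_{i-1}$ in place of $h_{i-1}$. Let $\Xi(x)$ be the sum of $x_\mu x_\nu$ over all pairs of coordinates that lie in one copy and whose lowest common ancestor is a $C$-node. Put
$$h_i(x)=\Psi(\sigma,r)+\frac{M^4}{\ell^2}\,\Xi(x),\qquad\bar h_i(x)=\Psi(0,\tilde r)+\frac{M^4}{\ell^2}\,\Xi(x).$$

**Property 1.** Increasing a coordinate moves $(\sigma,r)$ along a direction $D$ of its block. Thus $h_i$ is monotone, and its partial derivatives are at most $M^4/\ell+M^4n_{i-1}/\ell^2\le1$. Also $h_i(0)=0$.

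For coordinates in different copies, the mixed derivative is $DD'\Psi$ times a nonnegative number, which has the required sign. For coordinates $\mu,\nu$ in the same copy, possibly equal,
$$\partial_\mu\partial_\nu h_i=\frac{D\Psi}\ell\,\partial_\mu\partial_\nu h_{i-1}+\frac{D^2\Psi}{\ell^2}\,\partial_\mu h_{i-1}\,\partial_\nu h_{i-1}+\frac{M^4}{\ell^2}\,\partial_\mu\partial_\nu\Xi.$$
The first term has the required sign. The second lies in $[-M^4/\ell^2,0]$. The third equals $M^4/\ell^2$ for pairs that must be complements, and zero otherwise. So $h_i$ is nested.

**Property 2.** Place the previous level's point $u$ in every hidden copy, and zero elsewhere. The resulting point has $\ell_1$-norm $b_i$ and gives $\sigma=r\ge\mathbf 1$. Its value is at least $\Psi(\mathbf 1,\mathbf 1)\ge1$.

**Property 3.** By induction, the average of the $\tilde r_j$ is at most $(2\delta)^{i-1}\|x\|_1/b_i$. Moreover,
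$$\frac{M^4}{\ell^2}\,\Xi(x)\le\frac{M^4n_{i-1}}{\ell^2}\|x\|_1\le\frac{M^5n_{i-1}^2}\ell\cdot\frac{\|x\|_1}{b_i}=M^{-17}\frac{\|x\|_1}{b_i}.$$
Lemma 4 now gives $0\le\bar h_i(x)\le(2\delta)^i\|x\|_1/b_i$. For $i=1$ we have $\Xi=0$, and the average of the $\tilde r_j$ is $\|x\|_1/b_1$. This gives the bound $73/M$.

**Property 4.** Fix $x$. The vector $\tilde r$ is deterministic. Each $\tilde\sigma_j$ is an average of $\ell$ independent variables in $[0,n_{i-1}]$, and its mean is $\tilde r_j/m$. If $\tilde r_j\le2M^3$, this mean is at most $M^{-10}/8$. In that case Hoeffding's inequality gives
$$\Pr\big(\tilde\sigma_j\ge M^{-10}/4\big)\le\exp\Big(-\frac{\ell M^{-20}}{32\,n_{i-1}^2}\Big)\le e^{-M}.$$

Except with probability at most
$$km\ell(n_{i-1}-1)e^{-M}+ke^{-M}\le(n_i-1)e^{-M},$$
the following two statements both hold:

- The functions $h_{i-1}$ and $\bar h_{i-1}$ agree near every $x^a$.
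- Every block has $\tilde\sigma_j<M^{-10}/4$ or $\tilde r_j>2M^3$.

These strict inequalities persist in a neighborhood of $x$. Property 3 of Lemma 4 then shows that $h_i=\bar h_i$ near $x$. $\square$
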